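# A Stein Paradox for Cross-Validation with Several Penalties

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether cross-validation can be improved as a hyperparameter selection rule without being made worse anywhere. We prove that it can in Gaussian linear regression with two or more groups of coefficients, each with its own ridge weight in an interval $[0,\bar\alpha]$. For almost every covariate covariance, and whenever each fold has more observations than there are covariates, we construct a rule whose expected test error is strictly below that of $k$-fold cross-validation for all coefficient vectors and noise levels. The rule refits the same learner and uses only the data and the covariance. At a fixed signal-to-noise ratio, it gains at least a constant times $\sigma^2/n$. The same holds for leave-one-out cross-validation at all large sample sizes.

The gain arises because the penalties move the fit in directions that do not commute. We study this effect in correctly specified canonical generalized linear models of fixed dimension, with smooth convex penalties whose weights lie in a fixed box. There, at generic parameters with interior optimal weights, a Lie-bracket condition decides whether leave-one-out can be improved locally at order $n^{-2}$. With one hyperparameter, no rule improves on it at that order without losing elsewhere.

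## 1. Introduction

Cross-validation (Stone 1974) is the standard way to choose the weights of a learner's penalties. Many proposals give up a little validation error in return for some other desirable property. Examples are the one-standard-error rule (Breiman et al. 1984), estimation stability (Lim and Yu 2016), and the stability-regularized nested scheme of Cory-Wright and Gómez (2025).

Cory-Wright and Gómez ask whether such a trade can lower the test error. In a Gaussian ridge model with two candidates, they show that their scheme helps below a signal-to-noise threshold and hurts above it. An analyst does not know on which side of the threshold a dataset lies. This leads to a sharper question: *is there a selection rule that is never worse than cross-validation and is sometimes better?* In the language of decision theory, is cross-validation inadmissible among rules that tune the same learner?

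We find that the answer depends on how the penalties interact. Each penalty moves the fit along a vector field. To second order, changing the selection rule transports test error along these fields, at a quadratic cost. With one field, the error removed at one parameter reappears at another. With two fields that do not commute, error can be carried around a closed loop and come back smaller.

### 1.1. Literature Review

Our work draws on three streams of literature: (i) the risk of tuned estimators, (ii) admissibility, and (iii) underdetermined differential equations.

In the first stream, Li (1986) and Patil et al. (2021) prove first-order optimality results for cross-validated ridge regression, and Dæhlen et al. (2026) derive limit laws for tuned estimators. Tibshirani and Rosset (2019) analyze tuning by Stein's unbiased risk estimate and relate the isotropic case to James–Stein shrinkage. Adusumilli et al. (2026) show that leave-one-out tuning approaches this kind of tuning under local asymptotics. We derive the special case that we need. Bellec and Yang (2020) obtain sharp regret bounds by aggregating ridge fits. None of these results provides a selection rule that dominates cross-validation. For the use of multi-penalty ridge regression in practice, see van de Wiel et al. (2021).

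The second stream starts with Stein (1956). Brown (1971, 1988) links admissibility to Bayes representations and differential inequalities, and Ghosh and Sinha (1981) and Hartigan (2012) develop asymptotic versions. Shao and Strawderman (1994) dominate the positive-part James–Stein estimator. We take from this work the principle that local improvements and local prior densities exclude each other. The competitors in that literature may move an estimate in any direction. Ours may only change the hyperparameters, which gives as few as two directions in $\mathbb R^p$.

The third stream supplies the tool for that restriction. Gromov (1986, Section 2.3.8) showed that generic underdetermined linear differential equations can be solved by differentiation alone, and Coron and Lissy (2014) use this idea in control theory. Our Lemma 4 is an elementary case of it.

### 1.2. Contributions and Structure

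We make three contributions.

First, Theorem 8 gives an exact finite-sample domination of $k$-fold, leave-one-out and generalized cross-validation. It concerns Gaussian regression with at least two group ridge penalties and a known generic covariance, under the sample-size conditions stated there. No signal-to-noise ratio is excluded. For the large-sample limit of leave-one-out, with known noise level and many correlated pairs of covariates, the excess error at zero signal can also be cut by an arbitrarily large factor (Proposition 9).

Second, in the generalized linear models of Section 2.1, Theorem 5 characterizes local second-order improvability at regular parameters where the optimal weights are interior.

Third, in the same models, Theorem 3 shows that leave-one-out with one hyperparameter in a fixed interval is second-order admissible among all selection rules. In that setting, a trade-off like the one found by Cory-Wright and Gómez is unavoidable.

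Section 2 develops the second-order theory and Section 3 gives the exact results. All proofs are in the appendices.

## 2. Commutator-Corrected Cross-Validation

Section 2.1 defines admissibility for selection rules. Section 2.2 computes the effect of departing from cross-validation and treats one hyperparameter. Section 2.3 constructs the improvement.

### 2.1. Setup and Admissibility

We observe $n$ i.i.d. pairs $(x_i,y_i)$, where the law of $x$ is fixed and known. Given $x$, the response has density $\exp\{\theta^\top T(x,y)-b(\theta,x)\}$ with respect to its law at $\theta=0$. The parameter $\theta\in\mathbb R^p$ is unknown. The loss is $\ell_i(\beta)=b(\beta,x_i)-\beta^\top T(x_i,y_i)$, and the test error is $R_\theta(\beta)=\mathbb E_\theta\ell_1(\beta)$. Throughout Section 2 we assume:

- **(A1)** The variables $\|\nabla b(0,x)\|$ and $\sup_\beta\|\nabla^sb(\beta,x)\|$, for each $s\ge2$, have finite moments of all orders. Also, $H(\beta):=\mathbb E\nabla^2b(\beta,x)\succ0$ for all $\beta$.
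- **(A2)** The penalties $g_1,\dots,g_q$ are smooth and convex, and their sum is strongly convex. Their weights lie in $\mathcal A=[\underline\alpha,\bar\alpha]^q$, where $0<\underline\alpha<\bar\alpha<\infty$ are fixed.

Assumption (A1) covers logistic regression and linear regression with standard Gaussian noise, provided the covariates have all moments and a nonsingular second-moment matrix.

Write $g_\alpha=\sum_j\alpha_jg_j$. Let $\hat\beta(\alpha)$ minimize $\sum_i\ell_i+g_\alpha$, and let $\hat\beta^{(i)}(\alpha)$ be the fit without observation $i$. Leave-one-out cross-validation (LOO) selects

$$\hat\alpha\in\arg\min_{\alpha\in\mathcal A}h(\alpha),\qquad h(\alpha):=\frac1n\sum_{i=1}^n\ell_i\big(\hat\beta^{(i)}(\alpha)\big).$$

A *selection rule* is any sequence of possibly randomized statistics $\tilde\alpha$ with values in $\mathcal A$. We compare it with LOO through

$$G_n(\theta):=n^2\,\mathbb E_\theta\big[R_\theta(\hat\beta(\tilde\alpha))-R_\theta(\hat\beta(\hat\alpha))\big].$$

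The scale $n^{-2}$ is the one at which a fixed choice of $\alpha$ first affects the expected test error.

**Definition 1.** A rule is *never worse* than LOO if $\limsup_n\sup_KG_n\le0$ for every compact $K\subset\mathbb R^p$. It *improves on* LOO if, in addition, $\liminf_n\int_KG_n<0$ for some compact $K$. LOO is *second-order admissible* if no rule improves on it.

### 2.2. The Price of Departing from Cross-Validation

Raising $\alpha_j$ by one moves the fit by about $-V_j/n$, where $V_j:=H^{-1}\nabla g_j$. Define

$$N_{jl}:=V_j^\top HV_l,\qquad D_j:=\operatorname{div}V_j,\qquad Q_\theta(\alpha):=\tfrac12\alpha^\top N(\theta)\alpha-\alpha^\top D(\theta).$$

Where $N\succ0$, let $a(\theta)$ minimize $Q_\theta$ over $\mathcal A$. Let $\Omega$ be the open set on which $N\succ0$ and $a$ is interior to $\mathcal A$. For any rule, put

$$d_n(\theta):=\mathbb E_\theta[\tilde\alpha-\hat\alpha],\qquad e_n(\theta):=\mathbb E_\theta Q_\theta(\tilde\alpha)-\min_{\mathcal A}Q_\theta .$$

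These two quantities determine the rule's risk (proof in Appendix A.1).

**Proposition 2.** *(i) For every selection rule, $e_n=n^2\mathbb E_\theta[h(\tilde\alpha)-h(\hat\alpha)]+o(1)$ locally uniformly. For every compactly supported $C^1$ function $\pi$,*

$$\int\pi G_n=\int\Big[\pi e_n+\sum_jd_{n,j}\operatorname{div}(\pi V_j)\Big]+o(1).\tag{1}$$

*(ii) Let $\delta\in C_c^\infty(\Omega;\mathbb R^q)$, with $a+\delta$ interior to $\mathcal A$ on $\Omega$. If $\tilde\alpha$ is the projection of $\hat\alpha+\delta(\hat\beta(\hat\alpha))$ onto $\mathcal A$, then, locally uniformly on $\mathbb R^p$,*

$$G_n\to\tfrac12\delta^\top N\delta-\sum_jV_j\cdot\nabla\delta_j.\tag{2}$$

Thus, the change in test error is the validation error given up, plus a transport term along the fields $V_j$. With one hyperparameter, the transport term cannot cover the cost everywhere (proof in Appendix A.2).

Let $P_1,\dots,P_q$ be the coordinate projections for a partition of $\{1,\dots,p\}$ into nonempty groups. We call $g_j(\beta)=\frac12\|P_j\beta\|^2$ the *group ridge penalties*.

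**Theorem 3.** *Under (A1)–(A2), LOO is second-order admissible (i) whenever $q=1$, and (ii) for every $q$ in linear regression with $H=I$ and group ridge penalties.*

Part (i) applies to every competitor, whatever stability measure, weight or outer loop it uses.

### 2.3. Improvement Through Commutators

To make (2) negative, we need a compactly supported $\delta$ whose transport term has one sign. Every first-order differential operator with smooth coefficients can be written uniquely as

$$Lf=\operatorname{div}(fY_L)-\gamma_Lf.$$

We call $(Y_L,\gamma_L)$ its *coefficient vector*. For $L=Y\cdot\nabla$, this vector is $(Y,\operatorname{div}Y)$.

Let $L^{(1)},\dots,L^{(s)}$ be iterated commutators of first-order operators $L_1,\dots,L_q$, with lengths between $1$ and $l$. Expanding the commutators gives $L^{(i)}=\sum_jL_jR_{ij}$, where the $R_{ij}$ are differential operators of order below $l$. The next lemma is proved in Appendix A.3.

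**Lemma 4.** *Suppose that smooth functions $\zeta_i$ satisfy*

$$\sum_i\zeta_i\,(Y_{L^{(i)}},\gamma_{L^{(i)}})=(0,1)\tag{3}$$

*on an open set $O$. For $\chi\in C_c^\infty(O;[0,1])$, set*

$$\varphi:=\chi^{2l},\qquad\delta_j:=\sum_iR_{ij}(\zeta_i\varphi).\tag{4}$$

*Then $\sum_jL_j\delta_j=-\varphi$ and $|\delta|^2+|\nabla\delta|^2\le C\varphi$. For a given $\chi$ and a given list of commutators, $C$ depends only on bounds for finitely many derivatives of the $\zeta_i$ and of the coefficients of the $L_j$.*

> **Algorithm 1. Commutator-corrected cross-validation**
>
> **Input:** a pilot statistic $u\in\mathbb R^p$, operators $L_1,\dots,L_q$, a cutoff $\chi$ and a step $\eta>0$.
> 1. Compute the cross-validation choice $\hat\alpha$.
> 2. Solve the linear system (3) near the support of $\chi$, and form $\delta$ by (4).
> 3. Let $\tilde\alpha$ be the projection of $\hat\alpha+\eta\delta(u)$ onto $\mathcal A$.
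> 4. Refit the learner on the full sample at $\tilde\alpha$.

In this section, the pilot is $\hat\beta(\hat\alpha)$ and $L_j=-V_j\cdot\nabla$. Let $\mathfrak L$ be the real Lie algebra generated by $V_1,\dots,V_q$, and define

$$\mathcal E(\theta):=\{(Y(\theta),\operatorname{div}Y(\theta)):Y\in\mathfrak L\}\subseteq\mathbb R^{p+1}.$$

Call $\theta$ *regular* if $\mathcal E$ and its projection onto $\mathbb R^p$ have constant dimensions near $\theta$. Both dimensions are lower semicontinuous, so the regular points form an open dense set.

Let $\Omega_+$ consist of the regular points of $\Omega$ at which some $Y\in\mathfrak L$ vanishes while $\operatorname{div}Y$ does not. This condition decides local improvability (proof in Appendix A.4).

**Theorem 5.** *Assume (A1)–(A2).*

*(i) For every compact $K\subset\Omega_+$, Algorithm 1 with suitable $\chi$ and $\eta$ has $G_n\to G$ locally uniformly, where $G\le0$ on $\mathbb R^p$ and $G<0$ on $K$. The correction can be supported in any neighborhood of $K$.*

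*(ii) Every regular point of $\Omega\setminus\Omega_+$ has a neighborhood $O$ such that no rule with $d_n\to0$ outside a compact subset of $O$ improves on LOO.*

We now verify the condition for group ridge penalties with $q\ge2$ (proof in Appendix A.5).

**Definition 6.** Let $\Sigma\succ0$, and let $\Sigma^{-1}=\sum_i\lambda_io_io_i^\top$ be a spectral decomposition. We call $\Sigma$ *generic* if the $p(p-1)$ differences $\lambda_i-\lambda_l$, $i\ne l$, are distinct, and $o_i^\top P_1o_l\ne0$ for all $i\ne l$.

Almost every $\Sigma$ is generic, because each excluded equality is a nontrivial analytic condition on the eigenvalues or the eigenvectors.

**Corollary 7.** *Assume (A1)–(A2), take $q\ge2$ group ridge penalties, and suppose that $H(0)$ is generic. In linear regression, Algorithm 1 improves on LOO for every box $\mathcal A$. In the other models, it does so once $\bar\alpha$ is large enough.*

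**Example.** Consider linear regression on two standardized covariates with correlation $\rho$, each with its own ridge weight. Let $J_j=(H^{-1}\nabla)_j-1/((1-\rho^2)\theta_j)$. Then $V_j\cdot\nabla(f/\theta_j)=J_jf$, and $J_1J_2-J_2J_1$ is multiplication by

$$\omega=\frac{\rho}{(1-\rho^2)^2}\Big(\frac1{\theta_1^2}-\frac1{\theta_2^2}\Big).$$

Where $\omega\ne0$, the correction $\delta_1=J_2(\varphi/\omega)/\theta_1$, $\delta_2=-J_1(\varphi/\omega)/\theta_2$ has transport term $-\varphi$. By Theorem 3 and Corollary 7, LOO is second-order admissible in this example exactly when $\rho=0$.

## 3. Exact Analysis of Algorithm 1 in a Ridge Regression Setting

We now turn to the Gaussian model and the penalty scaling of Cory-Wright and Gómez (2025, Section 3), with one ridge weight per group. Let

$$y_i=x_i^\top\beta_\star+\sigma\varepsilon_i,\qquad x_i\sim\mathcal N(0,\Sigma),\qquad\varepsilon_i\sim\mathcal N(0,1),$$

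with all $x_i$ and $\varepsilon_i$ independent. For a training set $I$ and $\alpha\in\mathcal A:=[0,\bar\alpha]^q$, the learner is

$$\hat\beta_I(\alpha)=\arg\min_\beta\ \sum_{i\in I}(y_i-x_i^\top\beta)^2+|I|\sum_j\alpha_j\|P_j\beta\|^2 .$$

Write $\mathrm{Test}(\alpha)=\sigma^2+\|\Sigma^{1/2}(\hat\beta_{[n]}(\alpha)-\beta_\star)\|^2$, and let $r=n\beta_\star^\top\Sigma\beta_\star/\sigma^2$ be the signal-to-noise ratio. For a fixed design $X\in\mathbb R^{n\times p}$, we use the same definitions with $\Sigma=X^\top X/n$.

Our main result is the following (proof in Appendix B.2).

**Theorem 8.** *Let $q\ge2$ and $\bar\alpha>0$, and let $\Sigma$ be generic.*

*(i) Fix $k\ge2$, and let $\hat\alpha$ minimize the $k$-fold cross-validation error with equal folds. There is $c>0$, depending only on $\Sigma$, the groups, $k$ and $\bar\alpha$, with the following property. For every $n=km$ with $m>p$, some rule $\tilde\alpha\in\mathcal A$, computed from the data and $\Sigma$, satisfies*

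$$\mathbb E\,\mathrm{Test}(\tilde\alpha)\le\mathbb E\,\mathrm{Test}(\hat\alpha)-c\,e^{-2r}\,\frac{\sigma^2}{n}\qquad\text{for all }\beta_\star\in\mathbb R^p,\ \sigma>0.\tag{5}$$

*(ii) The same conclusion holds for leave-one-out cross-validation for all $n\ge n_0$, where $c$ and $n_0$ depend only on $\Sigma$, the groups and $\bar\alpha$.*

*(iii) For a fixed design with $n>p$, some rule computed from the data alone has strictly smaller expected test error than generalized cross-validation (Golub et al. 1979), for all $\beta_\star$ and $\sigma$.*

Averaging (5) over a Gaussian prior on $\beta_\star$ gives a strictly negative test-error gap at every prior variance, so there is no signal-to-noise threshold. For fixed $r$, the guaranteed gain has the same order in $n$ as the whole excess test error of least squares.

The constant $c$ may be very small. However, a strict gain everywhere can pay for a much bolder move toward regularization at low signal. We show this for Mallows' (1973) $C_p$, the large-sample limit of the leave-one-out criterion, on the type of block-correlated design that Cory-Wright and Gómez simulate (proof in Appendix B.3).

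**Proposition 9.** *Fix $\rho\in(0,1)$ and $\epsilon_0>0$. Take known $\sigma$, one ridge weight per coefficient, and a fixed design with*

$$\Sigma=I_{p/2}\otimes\begin{pmatrix}1&\rho\\\rho&1\end{pmatrix}.$$

*Let $\hat\alpha$ minimize $C_p$, with ties broken separately within each pair. If $\bar\alpha$ and $p$ are large enough, some rule has strictly smaller expected test error than $\hat\alpha$ at every $\beta_\star$. At $\beta_\star=0$, that rule also satisfies*

$$\mathbb E\,\mathrm{Test}(\tilde\alpha)-\sigma^2\le\epsilon_0\big(\mathbb E\,\mathrm{Test}(\hat\alpha)-\sigma^2\big).$$

## 4. Conclusion

In Gaussian ridge regression with several group penalties and a known generic covariance, a departure from the cross-validation minimizer can lower the expected test error at every signal-to-noise ratio. In the second-order setting of Section 2, such an improvement exists for generic correlated groups. It is impossible there for a single penalty, and for orthonormal groups in linear regression.

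These results have limits. They use continuous hyperparameter ranges and correctly specified models, and the constants are not optimized for practical use. Theorem 3 does not assert exact finite-sample admissibility for one penalty. We also leave open whether (5) can be achieved without knowing $\Sigma$.

## Supplementary Material

## A. Proofs Omitted from Section 2

### A.1. Proof of Proposition 2

We expand the cross-validation error, then the test error, and then take expectations.

Write $\xi_n=O_*(c_n)$ if $\mathbb P_\theta(|\xi_n|>n^\epsilon c_n)=O(n^{-s})$ for all $\epsilon,s>0$, locally uniformly in $\theta$. Suprema over $\alpha$ and $i$ are taken inside the probability. Functions written without an argument are evaluated at $\theta$. Put

$$s_i=\nabla\ell_i(\theta),\quad H_i=\nabla^2\ell_i(\theta),\quad U=-\sum_is_i,\quad\hat H(\beta)=\frac1n\Big(I+\sum_i\nabla^2\ell_i(\beta)\Big).$$

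The Hessians depend only on the covariates, $\mathbb E[s_i\mid x_i]=0$, and $\mathbb Es_is_i^\top=H$. Up to sign, the higher conditional cumulants of $s_i$ are derivatives of $b$, so $s_i$ has moments of all orders.

By (A1) and Rosenthal's inequality, the sample averages used below are within $O_*(n^{-1/2})$ of their means. Outside an event of probability $O(n^{-s})$, every training objective is therefore $cn$-strongly convex on a fixed ball around $\theta$. Its gradient at $\theta$ is $O_*(\sqrt n)$. Hence all full and leave-one-out fits equal $\theta+O_*(n^{-1/2})$.

On every sample, (A2) places these fits within $C(1+\sum_i\|s_i\|)$ of $\theta$. Also, $H(\cdot)$ is bounded and $\|\hat H^{-1}\|\le n$. So each variable whose expectation we take has polynomially bounded moments, and the exceptional events contribute $o(1)$.

*The cross-validation error.* Fix $j$, and abbreviate $\beta=\hat\beta(\alpha)$ and $\beta_i=\hat\beta^{(i)}(\alpha)$. Define the vector field

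$$w=n\Big(\sum_l\nabla^2\ell_l+\nabla^2g_\alpha\Big)^{-1}\nabla g_j,$$

and define $w_i$ by omitting $l=i$. Implicit differentiation gives $n^2\partial_jh=-\sum_i\nabla\ell_i(\beta_i)^\top w_i(\beta_i)$.

The first-order conditions give $\beta_i-\beta=H^{-1}s_i/n+O_*(n^{-3/2})$. Therefore

$$\begin{aligned}
\nabla\ell_i(\beta_i)&=\nabla\ell_i(\beta)+n^{-1}H_iH^{-1}s_i+O_*(n^{-3/2}),\\
w_i(\beta_i)&=w(\beta)+n^{-1}\big[H^{-1}H_iV_j+(\nabla V_j)H^{-1}s_i\big]+O_*(n^{-3/2}).
\end{aligned}$$

Now multiply and sum over $i$. We have $\sum_i\nabla\ell_i(\beta)=-\nabla g_\alpha(\beta)$. The terms $s_i^\top H^{-1}H_iV_j$ have mean zero, and $s_i^\top(\nabla V_j)H^{-1}s_i$ has mean $D_j$. Thus

$$n^2\nabla h(\alpha)=\nabla Q_\theta(\alpha)+O_*(n^{-1/2}).\tag{6}$$

It follows that $Q_\theta(\hat\alpha)=\min_{\mathcal A}Q_\theta+O_*(n^{-1/2})$, and the claim about $e_n$ follows. Also, $\hat\alpha=a+O_*(n^{-1/2})$ on compact sets where $N\succ0$.

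*The test error.* Put $\hat\beta=\hat\beta(\hat\alpha)$ and $\hat\delta=\tilde\alpha-\hat\alpha$. Then

$$\Delta:=n\big(\hat\beta(\tilde\alpha)-\hat\beta\big)=-\hat H(\hat\beta)^{-1}\sum_j\hat\delta_j\nabla g_j(\hat\beta)+O_*(n^{-1}).\tag{7}$$

Let $\xi=\hat\beta-\theta$ and $\varrho=\frac12\nabla^3R_\theta(\theta)[\xi,\xi]=O_*(n^{-1})$. Taylor expansion about $\hat\beta$ and the first-order condition yield

$$\begin{aligned}
n^{-1}(U-\nabla g_{\hat\alpha})&=\hat H(\hat\beta)\xi-\varrho+O_*(n^{-3/2}),\\
\nabla R_\theta(\hat\beta)&=H(\hat\beta)\xi-\varrho+O_*(n^{-3/2}).
\end{aligned}$$

Since $H(\hat\beta)\hat H(\hat\beta)^{-1}=I+O_*(n^{-1/2})$, eliminating $\xi$ cancels $\varrho$ and gives

$$n\nabla R_\theta(\hat\beta)=H(\hat\beta)\hat H(\hat\beta)^{-1}U-\nabla g_{\hat\alpha}+O_*(n^{-1/2}).$$

Define the statistic $Z=\hat H(\hat\beta)^{-1}H(\hat\beta)\Delta$. Both $Z$ and $\Delta$ equal $-\sum_j\hat\delta_jV_j+O_*(n^{-1/2})$. We also have

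$$\hat\delta^\top N\hat\alpha+\tfrac12\hat\delta^\top N\hat\delta=Q_\theta(\tilde\alpha)-Q_\theta(\hat\alpha)+\hat\delta^\top D.$$

A second-order expansion of $R_\theta$ about $\hat\beta$ therefore gives, locally uniformly,

$$G_n=\mathbb E_\theta[Z^\top U]+e_n+d_n^\top D+o(1).\tag{8}$$

*Part (i).* The vector $U$ is the score, and $Z$ does not depend on $\theta$. Integrating by parts in $\theta$ for each fixed sample gives

$$\int\pi\,\mathbb E_\theta[Z^\top U]=-\int\nabla\pi^\top\mathbb E_\theta Z=\int\sum_jd_{n,j}V_j\cdot\nabla\pi+o(1).$$

Together with (8), this proves (1).

*Part (ii).* The projection is inactive with probability $1-O(n^{-s})$. Near the support of $\delta$ this follows from (6), and elsewhere $\delta(\hat\beta)=0$ with that probability. Hence $d_n\to\delta$ and $e_n\to\frac12\delta^\top N\delta$.

Let $Y=\sum_j\delta_jV_j$ and $\hat Y=\hat H^{-1}H\hat H^{-1}\sum_j\delta_j\nabla g_j$. By (7),

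$$-Z=\hat Y(\hat\beta)+O_*(n^{-1})=\hat Y(\theta)+n^{-1}(\nabla Y)H^{-1}U+O_*(n^{-1}).$$

The vector $\hat Y(\theta)$ depends only on the covariates, so $\mathbb E_\theta[\hat Y(\theta)^\top U]=0$. Thus $\mathbb E_\theta[Z^\top U]\to-\operatorname{div}Y$, and (8) gives (2). ∎

### A.2. Proof of Theorem 3

Consider a rule that is never worse than LOO. It suffices to show that $\int\pi G_n\to0$ for all compactly supported $C^1$ functions $\pi\ge0$. Indeed, a choice with $\pi\ge1_K$ then gives $\liminf_n\int_KG_n\ge0$.

Every subsequence has a further subsequence along which $d_n\to d$ and $e_n\to e$ weak-\* on each ball. By (1), we need only show that $d=0$ and $e=0$.

In both cases of the theorem, $N\succ0$ almost everywhere. By Jensen's inequality and convexity, almost everywhere we have $a+d\in\mathcal A$ and

$$e\ge\tfrac12d^\top Nd+d^\top(Na-D).\tag{9}$$

The last term is nonnegative by the optimality of $a$. Since the rule is never worse, (1) gives

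$$\int\Big[\pi e+\sum_jd_j\operatorname{div}(\pi V_j)\Big]\le0\qquad\text{for all such }\pi.\tag{10}$$

*(i)* Drop the index $j$, and normalize $g$ to have minimum $0$, attained at $\theta_0$. The flow of $V/N$ increases $g$ at unit speed, and the sublevel sets of $g$ are compact. The flow therefore identifies $\mathbb R^p\setminus\{\theta_0\}$ diffeomorphically with $\{g=1\}\times(0,\infty)$, with second coordinate $s=g$ and $V/N=\partial_s$.

Inequality (10) says that $V\cdot\nabla d\ge e$ in the sense of distributions. With (9), this gives

$$\partial_sd\ \ge\ e/N\ \ge\ \tfrac12d^2+|d|\,|a-D/N|.$$

By Fubini's theorem, this holds on almost every flow line. On such a line, $d$ has a bounded nondecreasing version, and

$$\int_0^\infty\frac eN\,ds\le d(\infty)-d(0+)<\infty.$$

Integrability of $d^2$ forces $d(\infty)=0$.

Near $\theta_0$ we have $N\le Cg$, while $D(\theta_0)=\operatorname{tr}(H^{-1}\nabla^2g)(\theta_0)>0$. So $|a-D/N|\ge c/s$ for small $s$, and integrability forces $d(0+)=0$. Hence $d=0$ and $e=0$.

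*(ii)* Here $V_j=P_j\theta$, $N=\operatorname{diag}(2g_j)$ and $D_j=\operatorname{tr}P_j$. Thus $a_j=a_j(g_j)$ is a continuous function of $g_j$, bounded below by $\underline\alpha$. Define

$$\pi_0=\exp\Big\{-\sum_j\int_0^{g_j}a_j(s)\,ds\Big\}.$$

This function has Gaussian tails and satisfies $\operatorname{div}(\pi_0V_j)=\pi_0(D-Na)_j$.

Apply (10) to smooth truncations of $\pi_0$ and let the truncation radius grow. Since $d$ is bounded and $e$ grows at most quadratically, we obtain $\int\pi_0[e-d^\top(Na-D)]\le0$. By (9), $d=0$, and then $e=0$. ∎

### A.3. Proof of Lemma 4

By (3) and (4),

$$\sum_jL_j\delta_j=\sum_iL^{(i)}(\zeta_i\varphi)=\operatorname{div}\Big(\varphi\sum_i\zeta_iY_{L^{(i)}}\Big)-\varphi\sum_i\zeta_i\gamma_{L^{(i)}}=-\varphi .$$

Both $\delta$ and $\nabla\delta$ are linear in the derivatives of $\chi^{2l}$ of order at most $l$. Each such derivative is bounded by a constant times $\chi^l$. ∎

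### A.4. Proof of Theorem 5

*(i)* At a regular point, $(0,1)\in\mathcal E$ exactly when the two dimensions in the definition of regularity differ. So $\Omega_+$ is open.

Near each point of $K$, choose iterated brackets that give a basis of $\mathcal E$. The coordinates of $(0,1)$ in this basis are smooth. A finite partition of unity then gives (3) on a neighborhood of $K$.

Apply Lemma 4 with $\chi=1$ on $K$. For small $\eta$, Proposition 2(ii) applies to $\eta\delta$ and yields

$$G=\tfrac12\eta^2\delta^\top N\delta-\eta\varphi\le-\tfrac12\eta\varphi.$$

*(ii)* Lift each $Y\in\mathfrak L$ to the field $Y-(\operatorname{div}Y)\partial_s$ on $\mathbb R^p\times\mathbb R$. The lift preserves brackets, because

$$\operatorname{div}[Y,Y']=Y\cdot\nabla\operatorname{div}Y'-Y'\cdot\nabla\operatorname{div}Y.$$

Near the given point, the lifts thus span an involutive distribution of constant rank that does not contain $\partial_s$.

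Choose a submanifold $M\subset\mathbb R^p$ through the point, complementary to the projected distribution. By Frobenius' theorem, the local leaves through $M\times\{0\}$ form the graph of a smooth function $f$ on a neighborhood $O\subset\Omega$. Tangency means that $V_j\cdot\nabla f=-D_j$. So $\pi_0=e^f$ satisfies $\operatorname{div}(\pi_0V_j)=0$ for all $j$.

Suppose that a rule is never worse and has $d_n\to0$ outside a compact $K'\subset O$. Use (1) with $\pi=\chi\pi_0$, where $\chi\ge0$ is supported in $O$ and equals $1$ near $K'$. This gives $\int\pi e_n\to0$.

On $K'$ we have $e_n\ge c|d_n|^2-o(1)$, so $d_n\to0$ in $L^1_{\rm loc}(\mathbb R^p)$. Now (1) gives $\liminf_n\int\pi G_n\ge0$ for every test function $\pi\ge0$. As in Appendix A.2, the rule does not improve on LOO. ∎

### A.5. Proof of Corollary 7

We first record two algebraic facts, which are also used in Appendix B. The first follows the classical argument for generating a simple Lie algebra by two elements (Kuranishi 1951). The second is a matrix scaling argument (Marshall and Olkin 1968).

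**Lemma 10.** *Let $q\ge2$, let $\Sigma$ be generic, and put $A_j=\Sigma^{-1/2}P_j\Sigma^{-1/2}$ and $N^0_{jl}(u)=u^\top A_jA_lu$.*

*(a) The iterated commutators of the $A_j$ of length at least two span the traceless matrices.*

*(b) For all $a,\tau\in(0,\infty)^q$, some $u$ satisfies $N^0(u)\succ0$ and $N^0(u)a=\tau$.*

*Proof.* (a) We have $\sum_jA_j=\Sigma^{-1}$. The map $B\mapsto[\Sigma^{-1},B]$ multiplies $o_io_l^\top$ by $\lambda_i-\lambda_l$. For $i\ne l$ these numbers are distinct and nonzero, and $A_1$ has a nonzero component along $o_io_l^\top$.

By interpolation, a polynomial in this map with no constant term sends $A_1$ to $o_io_l^\top$. These matrices and their commutators span the traceless matrices.

(b) Choose unit vectors $f_j$ in the range of $P_j$, and let $M=(f_j^\top\Sigma^{-1}f_l)_{jl}\succ0$. Let $\xi\in(0,\infty)^q$ minimize $\frac12\xi^\top M\xi-\sum_ja_j\tau_j\log\xi_j$. Then $\xi_j(M\xi)_j=a_j\tau_j$.

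For $u=\Sigma^{1/2}\sum_j(\xi_j/a_j)f_j$, we have $N^0_{jl}(u)=\xi_j\xi_lM_{jl}/(a_ja_l)$. Both claims follow. ∎

Now take $\Sigma=H(0)$. In linear regression, in the coordinates $u=\Sigma^{1/2}\theta$, the fields are $A_ju$, with $N=N^0(u)$ and $D_j=\operatorname{tr}A_j>0$.

By Lemma 10(a), $\mathfrak L$ contains all linear fields. Since $p\ge2$, we get $\mathcal E=\mathbb R^{p+1}$ at every $u\ne0$, and such points are regular. Lemma 10(b), with $\tau=D$ and $a$ interior to $\mathcal A$, gives a point of $\Omega_+$.

In a general model, use $u=\Sigma^{1/2}\theta/\epsilon$. As $\epsilon\to0$, the fields converge with all derivatives to $A_ju$, while $\epsilon^{-2}N\to N^0$ and $D_j\to\operatorname{tr}A_j$. Take $u$ from Lemma 10(b) with $a=(1,\dots,1)$ and $\tau_j=\operatorname{tr}A_j$.

For a small fixed $\epsilon$, we have $\mathcal E=\mathbb R^{p+1}$ at this point, and every entry of $N^{-1}D$ exceeds $\underline\alpha$. The point lies in $\Omega_+$ once $\bar\alpha$ exceeds these entries. Theorem 5(i) completes the proof. ∎

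## B. Proofs Omitted from Section 3

### B.1. Reduction to a Differential Inequality

Let $\nu=n-p$, $\hat\Sigma=X^\top X/n$ and $F=X(n\hat\Sigma)^{-1/2}$, so that $F^\top F=I$. Define

$$z=F^\top y,\qquad\hat\sigma^2=\|y-Fz\|^2/\nu,\qquad\hat e=(y-Fz)/\hat\sigma,\qquad t=z/\hat\sigma .$$

The law of $(X,\hat e)$ does not depend on $(\beta_\star,\sigma)$. Given $(X,\hat e)$, the variables $z\sim\mathcal N(\mu,\sigma^2I)$ and $\nu\hat\sigma^2/\sigma^2\sim\chi^2_\nu$ are independent, where $\mu=(n\hat\Sigma)^{1/2}\beta_\star$. Put

$$A_j=\hat\Sigma^{-1/2}P_j\hat\Sigma^{-1/2},\quad A(\alpha)=\sum_j\alpha_jA_j,\quad S_\alpha=(I+A(\alpha))^{-1},\quad v(t,\alpha)=(S_\alpha-I)t.$$

With $W=\hat\Sigma^{-1/2}\Sigma\hat\Sigma^{-1/2}$, we have

$$\mathrm{Test}(\alpha)=\sigma^2+n^{-1}\big\|W^{1/2}\big(z+\hat\sigma v(t,\alpha)-\mu\big)\big\|^2 .$$

All expected test errors in Theorem 8 are finite. Indeed, $\|S_\alpha z-\mu\|\le\|z-\mu\|+\sqrt{n\bar\alpha}\,\|\beta_\star\|$, and $\mathbb E\|W\|<\infty$ for a Gaussian design with $n\ge p+2$.

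For a vector field $v(t)$ and $\iota=1/\nu$, define

$$\mathcal U(v)=2\operatorname{div}(Wv)+(1-\iota\,t\cdot\nabla)(v^\top Wv).$$

Suppose that two rules $\alpha(t)$ and $\alpha'(t)$ are smooth on an open ball and agree outside a compact subset of it. Let $v$ and $v'$ be the corresponding fields. Then

$$\mathbb E[\mathrm{Test}(\alpha')-\mathrm{Test}(\alpha)\mid X,\hat e]=\frac{\sigma^2}n\,\mathbb E[\mathcal U(v')-\mathcal U(v)\mid X,\hat e],\tag{11}$$

where the difference on the right is zero outside the ball.

To obtain (11), expand the square and integrate by parts in $z$ and in $\hat\sigma$ (Stein 1981; Efron and Morris 1976). For a smooth compactly supported vector field $Y$ and scalar function $f$, the two identities used are

$$\mathbb E[\hat\sigma Y(t)^\top(z-\mu)]=\sigma^2\,\mathbb E\operatorname{div}Y(t),\qquad\mathbb E[\hat\sigma^2f(t)]=\sigma^2\,\mathbb E[f-\iota\,t\cdot\nabla f].$$

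If $\sigma$ is known and replaces $\hat\sigma$, then (11) holds with $\iota=0$.

Take $\alpha'=\alpha+\eta\delta$, and let $w_j(t)=\partial_{\alpha_j}v(t,\alpha(t))$. Taylor's theorem gives

$$\mathcal U(v')-\mathcal U(v)=2\eta\sum_jL_j\delta_j+O\big(\eta^2(|\delta|^2+|\nabla\delta|^2)\big),\tag{12}$$

where

$$L_jf:=\operatorname{div}(fWw_j)+(1-\iota\,t\cdot\nabla)(f\,v^\top Ww_j).\tag{13}$$

We run Algorithm 1 with these operators and with pilot $t$.

A *configuration* consists of $(A_1,\dots,A_q,W,\iota)$ and a smooth criterion $\Psi(\alpha,t)$. We call it *good at $t_0$* if two conditions hold:

1. $\Psi(\cdot,t_0)$ has a unique minimizer over $\mathcal A$, which is interior and has a positive definite Hessian.
2. For the resulting smooth minimizer $\alpha(t)$, the coefficient vectors of the operators (13) and their iterated commutators span $\mathbb R^{p+1}$ at $t_0$.

**Lemma 11.** *If a configuration is good at $t_0$, there are balls $B_0\subset B_1$ around $t_0$, an integer $s$ and a constant $c>0$ with the following property. Consider any configuration sufficiently close to it, with criteria compared in $C^s(\mathcal A\times\bar B_1)$. Its minimizer has a smooth correction, with compact support in $B_1$ and corrected values in $\mathcal A$, such that*

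$$\mathcal U(v')-\mathcal U(v)\le-c\,1_{B_0}.$$

*Proof.* Fix $p+1$ commutators with independent coefficient vectors at $t_0$. Take $B_1$ small and $s$ large.

By compactness and the implicit function theorem, each nearby criterion has a unique minimizer for $t\in\bar B_1$. This minimizer is uniformly interior and is close to the original one in $C^{s-1}$. The same commutators therefore remain uniformly independent, and (3) is solved by inverting a matrix.

Apply Lemma 4 with a fixed cutoff that equals $1$ on $B_0$. The constants in that lemma and in (12) are uniform over the neighborhood. For one small $\eta$, the right side of (12) is then at most $-\eta\varphi$. The correction is an explicit function of derivatives of the criterion, so it is measurable in the configuration. ∎

**Lemma 12.** *Let $A_j$ be as in Lemma 10, and let $W=I$ and $\iota\ge0$. Suppose that*

$$\Psi(\alpha,t)=\psi_0(\alpha)+\psi_1(\alpha)\|v(t,\alpha)\|^2,$$

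*where $\psi_0$ and $\psi_1$ are smooth, $\psi_1>0$, $\psi_1(0)=1$, and $\nabla\psi_0(0)=-2\tau$ with $\tau\in(0,\infty)^q$. Then there is $u_0$ with $N^0(u_0)\succ0$ such that the configuration is good at $u_0/\epsilon$ for all small $\epsilon>0$.*

*Proof.* Take $u_0$ from Lemma 10(b) with $a=(1,\dots,1)$, and write $t=u/\epsilon$ for $u$ near $u_0$.

Comparison with $\alpha=0$ shows that every minimizer satisfies $\|v\|^2\le C|\alpha|$. Since $N^0(u)\succ0$ and $\mathcal A$ is bounded, we also have $\|v\|\ge c|\alpha|/\epsilon$. Hence every minimizer has the form $\alpha=\epsilon^2a$ with $a$ bounded.

In these variables, define

$$\bar v:=v/\epsilon=-A(a)\big(I+\epsilon^2A(a)\big)^{-1}u.$$

The function $\epsilon^{-2}(\Psi-\psi_0(0))$ extends smoothly to $\epsilon=0$, where it equals $a^\top N^0(u)a-2\tau^\top a$. This is strongly convex with a positive minimizer. So condition 1 holds for small $\epsilon$, and the minimizer is smooth in $(\epsilon,u)$.

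The operators (13) keep their form when $(t,v,w_j)$ is replaced by $(u,\bar v,\bar w_j)$, where $\bar w_j=\partial_{a_j}\bar v$. At $\epsilon=0$, we have $\bar w_j=-A_ju$ and $\bar v^\top\bar w_j=\tau_j$. Therefore

$$L_jf=-\operatorname{div}\big(f\,(A_j+\iota\tau_jI)u\big)+\tau_j(1+\iota p)f .$$

The operators $K_Bf=\operatorname{div}(fBu)$ satisfy $[K_B,K_{B'}]=-K_{[B,B']}$. Multiples of the identity drop out of commutators. By Lemma 10(a), the commutators of the $L_j$ thus span all $K_B$ with $\operatorname{tr}B=0$.

Their coefficient vectors $(Bu_0,0)$ span $\mathbb R^p\times\{0\}$. The last coordinate of the coefficient vector of $L_1$ is $-\tau_1(1+\iota p)\ne0$. So the span is $\mathbb R^{p+1}$ at $\epsilon=0$, and hence for small $\epsilon$. Returning from $u$ to $t$ only rescales the first $p$ coordinates, so condition 2 holds. ∎

### B.2. Proof of Theorem 8

In each case, $(X,\hat e)$ determines a configuration. We find a good reference configuration and apply the correction of Lemma 11 whenever the observed configuration lies in its neighborhood. Otherwise, we keep $\hat\alpha$. We shrink the neighborhood so that $\hat\Sigma\preceq2\Sigma$ on it.

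On that event, (11) gives a conditional gain of at least $c\sigma^2n^{-1}\mathbb P(t\in B_0\mid X,\hat e)$.

The probability that $\hat\sigma/\sigma\in[1/2,2]$ is bounded below uniformly in $\nu$. On a bounded set, the density of $z/\sigma$ is at least $c\exp(-\|\mu\|^2/\sigma^2)\ge ce^{-2r}$. Hence $\mathbb P(t\in B_0\mid X,\hat e)\ge ce^{-2r}$.

It remains to find the reference configuration and to bound the probability of its neighborhood from below.

*(i)* Let $F_l$ and $\hat e_l$ contain the rows in fold $l$. Put $M_l=F_l^\top F_l$, $\xi_l=F_l^\top\hat e_l$ and $\kappa=1-1/k$. Then $\sum_lM_l=I$ and $\sum_l\xi_l=0$.

In the coordinates of $t$, the fit without fold $l$ is $t+\Delta_l$, where

$$\Delta_l=-\big(I-M_l+\kappa A(\alpha)\big)^{-1}\big(\kappa A(\alpha)t+\xi_l\big).$$

Its held-out loss is $\hat\sigma^2\|\hat e_l-F_l\Delta_l\|^2$. So $k$-fold cross-validation minimizes

$$\Psi=\sum_l\big(\Delta_l^\top M_l\Delta_l-2\xi_l^\top\Delta_l\big).$$

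Near $M_l=I/k$, this criterion depends smoothly on $(\hat\Sigma,(M_l),(\xi_l))$ and does not otherwise depend on $n$.

For the reference, take $\hat\Sigma=\Sigma$, $M_l=I/k$, $\xi_1=-\xi_2=\xi$ and $\xi_l=0$ for $l>2$. Choose $\xi$ with $2k\|\xi\|^2<1$ and $A_j\xi\ne0$ for all $j$. Then $\Delta_l=v-S_\alpha\xi_l/\kappa$, and

$$\Psi=\|v\|^2+\sum_l\Big(\frac{\|S_\alpha\xi_l\|^2}{k\kappa^2}+\frac{2\xi_l^\top S_\alpha\xi_l}{\kappa}\Big).$$

Lemma 12 applies with $\tau_j=2\xi^\top A_j\xi/\kappa^2>0$, for every $\iota\ge0$.

As $n\to\infty$, we have $\hat\Sigma\to\Sigma$ and $M_l\to I/k$ in probability. The vector $(\xi_l)$ converges in law to a Gaussian vector with full support on $\{\sum_l\xi_l=0\}$. So, for all large $n$, the neighborhood of the reference with $\iota=0$ has probability bounded away from zero.

For each of the finitely many remaining $n$, use the reference with $\iota=1/\nu$. We claim that it is attained by an actual sample. Take $k$ identical folds with Gram matrix $m\Sigma$. Take $\hat e_l=kF_l\xi_l$ plus a vector orthogonal to the columns of $F_l$, with lengths chosen so that $\|\hat e\|^2=\nu$. This is possible because $m>p$ and $2k\|\xi\|^2<\nu$.

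The Gaussian data have full support, so the neighborhood has positive probability. Taking the smallest of finitely many constants proves (5).

*(ii)* Let $f_i^\top$ be the $i$th row of $F$. Put $S=S_{(1-1/n)\alpha}$ and $h_i=f_i^\top Sf_i$. By the Sherman–Morrison formula, leave-one-out minimizes

$$\Psi=\sum_i\left[\frac{\big(\hat e_i+f_i^\top(I-S)t\big)^2}{(1-h_i)^2}-\hat e_i^2\right].$$

Since $F^\top\hat e=0$ and $F^\top F=I$, this equals

$$\|(I-S)t\|^2+2\operatorname{tr}\Big(S\sum_i\hat e_i^2f_if_i^\top\Big)$$

plus a remainder. When $\max_i\|f_i\|\le1/2$, the remainder and each of its derivatives are bounded on compact sets by

$$C\sum_i\big(\hat e_i^2\|f_i\|^4+|\hat e_i|\,\|f_i\|^3+\|f_i\|^4\big).$$

This tends to zero in probability, because $\sum_i\|f_i\|^2=p$ and $\max_i(1+|\hat e_i|)\|f_i\|\to0$. Also, $\sum_i\hat e_i^2f_if_i^\top\to I$ in probability.

The configuration therefore converges in probability, in every $C^s$ norm on compact sets, to the one with $\hat\Sigma=\Sigma$, $\iota=0$ and

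$$\Psi=\|v\|^2+2\operatorname{tr}S_\alpha.\tag{14}$$

This is the $C_p$ criterion. It is good by Lemma 12, with $\tau_j=\operatorname{tr}A_j$, and its neighborhood has probability tending to one.

*(iii)* Here $W=I$, and generalized cross-validation minimizes $(\nu+\|v\|^2)\psi_1(\alpha)$, where

$$\psi_1(\alpha)=\big(1+\operatorname{tr}(I-S_\alpha)/\nu\big)^{-2}.$$

This configuration is deterministic. It is good by Lemma 12, with $\psi_0=\nu\psi_1$ and $\tau_j=\operatorname{tr}A_j$. ∎

### B.3. Proof of Proposition 9

Rescale so that $\sigma=1$ and $t=z\sim\mathcal N(\mu,I_p)$. We measure loss by $\|S_\alpha z-\mu\|^2$, which is $n$ times the excess test error. Both this loss and the criterion (14) separate over the pairs, and the $2\times2$ covariance of each pair is generic.

*A small gain everywhere.* Apply Lemmas 11 and 12 with $\iota=0$ to each pair. By (11), pair $l$ has a rule that gains at least $c_1e^{-\|\mu_l\|^2}$.

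The constant $c_1$ can be taken independent of $\bar\alpha\ge1$. Indeed, within a pair every minimizer of (14) has $\|v\|^2\le4$ and $-v=A(\alpha)(t+v)$. For $t$ near $u_0/\epsilon$, these relations and $N^0(u_0)\succ0$ force $|\alpha|=O(\epsilon)$, whatever the value of $\bar\alpha$. So the correction constructed for $\bar\alpha=1$ works for all larger values.

Put $x=\|\mu\|^2/p$. By Jensen's inequality, correcting all pairs gains at least

$$\tfrac12c_1p\,e^{-2x}.\tag{15}$$

*A large gain near zero.* Fix $0<\eta<\min\{1,\ c_1e^{-4}/16,\ \epsilon_0c_1/4\}$. Let $\bar S$ be the smoother with all weights equal to $\bar\alpha$, and take $\bar\alpha$ large enough that $\|\bar S\|^2\le\eta$.

Our rule uses $\bar S$ on the event $E=\{\|z\|^2\le(1+\eta)p\}$, and uses the corrected weights otherwise. Relative to the corrected weights, this switch costs at most

$$\mathbb E\big[\|\bar Sz-\mu\|^21_E\big]\le2p(2\eta+x)\,\mathbb P(E).$$

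If $x\le2\eta$, the cost is at most $8\eta p$, which is less than (15).

If $x>2\eta$, the Chernoff bound with $s=\eta/10$ gives

$$\mathbb P(E)\le\exp\Big\{p\Big(s\eta+s^2-\frac{sx}{1+2s}\Big)\Big\}\le e^{-\eta px/40}.$$

The cost is then at most $4px\,e^{-\eta px/40}$. For large $p$, this is less than (15) for all $x>2\eta$ at once. The rule therefore has strictly smaller risk than $C_p$ at every $\mu$.

Finally, let $\mu=0$. By (15), the risk of $C_p$ is at least $c_1p/2$. The risk of our rule is at most $\eta p+\mathbb E[\|z\|^21_{E^c}]=\eta p+o(p)$. The ratio is below $\epsilon_0$ for large $p$. ∎

## References

Adusumilli K, Kasy M, Wilson A (2026) From cross-validation to SURE: Asymptotic risk of tuned regularized estimators. Preprint.

Bellec PC, Yang D (2020) The cost-free nature of optimally tuning Tikhonov regularizers and other ordered smoothers. *International Conference on Machine Learning*. arXiv:1905.12517.

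Breiman L, Friedman JH, Olshen RA, Stone CJ (1984) *Classification and Regression Trees* (Wadsworth).

Brown LD (1971) Admissible estimators, recurrent diffusions, and insoluble boundary value problems. *Annals of Mathematical Statistics* 42:855–903.

Brown LD (1988) The differential inequality of a statistical estimation problem. *Statistical Decision Theory and Related Topics IV* (Springer).

Coron JM, Lissy P (2014) Local null controllability of the three-dimensional Navier–Stokes system with a distributed control having two vanishing components. *Inventiones Mathematicae* 198:833–880.

Cory-Wright R, Gómez A (2025) Stability regularized cross-validation. arXiv:2505.06927.

Dæhlen I, Hjort NL, Hobæk Haff I (2026) The asymptotic effect of tuning parameters. arXiv:2603.27679.

Efron B, Morris C (1976) Families of minimax estimators of the mean of a multivariate normal distribution. *Annals of Statistics* 4:11–21.

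Ghosh JK, Sinha BK (1981) A necessary and sufficient condition for second order admissibility with applications to Berkson's bioassay problem. *Annals of Statistics* 9:1334–1338.

Golub GH, Heath M, Wahba G (1979) Generalized cross-validation as a method for choosing a good ridge parameter. *Technometrics* 21:215–223.

Gromov M (1986) *Partial Differential Relations* (Springer).

Hartigan JA (2012) Asymptotic admissibility of priors and elliptic differential equations. *IMS Collections* 8.

Kuranishi M (1951) On everywhere dense imbedding of free groups in Lie groups. *Nagoya Mathematical Journal* 2:63–71.

Li KC (1986) Asymptotic optimality of $C_L$ and generalized cross-validation in ridge regression with application to spline smoothing. *Annals of Statistics* 14:1101–1112.

Lim C, Yu B (2016) Estimation stability with cross-validation (ESCV). *Journal of Computational and Graphical Statistics* 25:464–492.

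Mallows CL (1973) Some comments on $C_p$. *Technometrics* 15:661–675.

Marshall AW, Olkin I (1968) Scaling of matrices to achieve specified row and column sums. *Numerische Mathematik* 12:83–90.

Patil P, Wei Y, Rinaldo A, Tibshirani R (2021) Uniform consistency of cross-validation estimators for high-dimensional ridge regression. *International Conference on Artificial Intelligence and Statistics*, 3178–3186.

Shao PYS, Strawderman WE (1994) Improving on the James–Stein positive-part estimator. *Annals of Statistics* 22:1517–1538.

Stein C (1956) Inadmissibility of the usual estimator for the mean of a multivariate normal distribution. *Third Berkeley Symposium* 1:197–206.

Stein C (1981) Estimation of the mean of a multivariate normal distribution. *Annals of Statistics* 9:1135–1151.

Stone M (1974) Cross-validatory choice and assessment of statistical predictions. *Journal of the Royal Statistical Society B* 36:111–133.

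Tibshirani RJ, Rosset S (2019) Excess optimism: How biased is the apparent error of an estimator tuned by SURE? *Journal of the American Statistical Association* 114:697–712.

van de Wiel MA, van Nee MM, Rauschenberger A (2021) Fast cross-validation for multi-penalty high-dimensional ridge regression. *Journal of Computational and Graphical Statistics* 30. arXiv:2005.09301.
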